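# RELATIVE-ERROR RANKS OF TENSORS OF NOISY ℓ-OUT-OF-k FUNCTIONS: A NEARLY QUADRATIC GAP BETWEEN TREES AND CHAINS

Claude

*Autonomous unpublished manuscript*

An approximate probability table preserves posterior probabilities under all priors only if, after scaling, each of its entries has a small relative error. We determine how far the noisy ℓ-out-of-k table can be compressed in this sense. Let the noise parameters satisfy $0<p,q<1$ and $p+q\ne1$, keep them fixed, and put $n=\min\{\ell,k-\ell\}$. For relative error $\varepsilon\le1/2$, a sum of rank-one tensors needs $\Theta(n)$ terms, and a chain (tensor train) needs $\Omega(n/\log^{10}n)$ hidden states. The best binary tree needs only $\Theta(\min\{n,\sqrt{n\log(1/\varepsilon)}\})$ states. The lower bounds allow arbitrary complex tables, whereas the tables of our tree are nonnegative. For a network of bounded treewidth extended by a fixed number $t$ of observed noisy counts, the construction reduces the factor $n^t$ in the cost of exact inference to $n^{t/2}$, up to logarithms, with guaranteed precision. Under the Strong Exponential Time Hypothesis, both exponents are optimal for the probability of evidence as $t$ grows, already for $p=q=0.9$.

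*Keywords:* Bayesian networks, probabilistic inference, tensor rank, tensor train, parent divorcing, relative error

*Classification:* 68T37, 15A69, 68Q17

## 1. INTRODUCTION

Inference in a Bayesian network can be made cheaper by writing a large conditional probability table as a product of small tables linked by hidden variables [13]. The saving depends on how many states the hidden variables have. For the table of a noisy ℓ-out-of-k function, Vomlel [16] showed that $n+1$ rank-one tensors suffice in the limit, where $n=\min\{\ell,k-\ell\}$. His numerical approximations gave large savings, but some posterior probabilities were far from their true values. He asked for decompositions that keep the precision.

In this paper we study how much can be saved when precision must be guaranteed. The appropriate measure is the entrywise relative error. For fixed noise and a fixed relative error at most $1/2$, we obtain the following numbers of states.

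| Structure of the hidden variables | Necessary | Sufficient |
|---|---|---|
| One variable (rank-one decomposition) | $\Omega(n)$ | $n+1$, by [16] |
| Chain (temporal transformation [6], tensor train [12]) | $\Omega(n/\log^{10}n)$ | $n+1$, by counting |
| Binary tree (parent divorcing [11]) | $\Omega(\sqrt n)$ | $O(\sqrt n)$ |

Thus the number of terms in [16] cannot be reduced by more than a constant factor, even with non-symmetric complex terms. A tree reduces it to its square root, and uses no subtraction. The saving carries over to whole networks with a shallow tree decomposition. These results are asymptotic, and we claim no gain for tables as small as those of Minesweeper.

The closest earlier work is that of Vomlel and Tichavský. They found exact decompositions of threshold tables [17] and approximations with $n+1$ terms and adjustable accuracy [18]. Convolution trees [7, 14] treat counts exactly, using linearly many states. Relative error as a means of controlling inference appears in [5, 20]. For entrywise absolute error in tensor trains see [3].

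The bound for chains requires a different method from the usual one. The width of an exact chain is determined by the ranks of the matrices obtained by cutting it [10], and approximation in the Frobenius norm is controlled by the same matrices [12]. In our problem each of these matrices has an approximation of rank $O(\sqrt{n\log n})$, so no argument about a single cut can succeed. Wang [19] overcame a similar obstacle for deterministic branching programs that count approximately, by labelling states with intervals of counts. We also attach counts to states. Our states can be superposed and can cancel, so both the labels and the argument are different.

The paper is organized as follows. Section 2 contains the definitions, and Section 3 gives two properties of noisy counts. Trees are treated in Section 4, rank-one decompositions in Section 5, and chains in Section 6. In Section 7 we apply the results to inference. Section 8 lists the remaining questions.

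## 2. PRELIMINARIES

A tensor is a mapping $T:\{0,1\}^k\to\mathbb C$. We call its arguments *inputs* and write $|x|=x_1+\dots+x_k$. A tensor has rank one if it is a product of nonzero functions of single inputs.

Throughout, $0<p,q<1$ and $p+q\neq1$. Put $\pi_1=p$ and $\pi_0=1-q$, so that $\pi_0\ne\pi_1$. Given $x$, let $Z_1,\dots,Z_k$ be independent Bernoulli variables with means $\pi_{x_i}$, and let $Y=\sum_iZ_i$. The tensor of the noisy ℓ-out-of-k function [16, Definition 5.1] is

$$N(x)=\Pr(Y=\ell)=f(|x|).$$

All its entries are positive. The letters $c,C$ denote positive constants that depend only on $p,q$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. We always take $0<\varepsilon\le1/2$.

**Definition 2.1.** A tensor $T$ is an *$\varepsilon$-approximation* of $N$ if $|T(x)-N(x)|\le\varepsilon N(x)$ for all $x$.

The following lemma, a variant of an observation of Chan and Darwiche [5], explains this definition.

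**Lemma 2.2.** Replacing $N$ in a Bayesian network by a real $\varepsilon$-approximation changes the joint probability of any event and the evidence by a factor in $[1-\varepsilon,1+\varepsilon]$. Conversely, suppose that for every prior on the inputs, the posterior marginals computed from $T$ are defined and lie within $\delta\le1/10$ of the true ones. Then a multiple of $T$ is a $5\delta$-approximation.

*Proof.* The joint probability is a nonnegative linear combination of entries of $N$, which gives the first statement.

For the second, put $\rho=T/N$. Priors concentrated at one point show that $\rho$ has no zeros. Given $x\ne x'$, take the prior on $\{x,x'\}$ proportional to $1/N$. An input at which $x$ and $x'$ differ has true posterior $1/2$. Hence $\rho(x)/(\rho(x)+\rho(x'))$ is within $\delta$ of $1/2$, and $|\rho(x')/\rho(x)-1|\le2\delta/(1/2-\delta)\le5\delta$. □

**Definition 2.3.** Consider a rooted tree whose leaves hold disjoint, possibly empty, groups that together contain all inputs. A *factorization* on this tree has a hidden variable on each edge and a table at each node. The table depends on the variables of the incident edges and, at a leaf, on the inputs held there. The represented tensor is the product of the tables, summed over the hidden variables. The *width* is the largest number of states of a hidden variable.

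A *chain* on ordered groups $x^{(1)},\dots,x^{(m)}$ is a product of matrices $A_1(x^{(1)})\cdots A_m(x^{(m)})$, of which the first is a row and the last is a column. Its width is the largest dimension of these matrices.

The *balanced tree* is obtained by splitting the inputs into halves, as evenly as possible, until single inputs remain. A factorization on a path with $m$ attached leaves gives a chain of no greater width.

Replacing each $Z_i$ by $1-Z_i$ exchanges $\ell$ and $k-\ell$. We therefore assume $1\le\ell=n\le k/2$. On every tree, $N$ has an exact nonnegative factorization of width $\ell+1$: each edge carries the sum of the $Z_i$ below it, and values above $\ell$ are discarded. For bounded $\ell$ this implies our upper bounds, and our lower bounds are trivial. In the lemmas and proofs we thus also assume that $\ell$ exceeds a sufficiently large constant.

We use a standard local limit estimate. A geometric variable with ratio $\tau$ takes the value $j\ge0$ with probability $(1-\tau)\tau^j$.

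**Lemma 2.4.** Let $X$ have variance $V$ and be a sum of independent terms, each a Bernoulli variable or the negative of a geometric variable with ratio at most $1-c$. Then

$$|\mathbb Ee^{\mathrm i\theta X}|\le e^{-cV\theta^2}\quad(|\theta|\le\pi),\qquad \max_j\Pr(X=j)\le CV^{-1/2}.$$

If $\mathbb EX$ is an integer and $V\ge C$, then $\Pr(X=\mathbb EX)\ge cV^{-1/2}$.

*Proof.* For a term of variance $v\le C$, the squared modulus of the characteristic function is $1-2v(1-\cos\theta)$ or $(1+2v(1-\cos\theta))^{-1}$. This gives the first bound, and Fourier inversion gives the second.

The third absolute central moment of each term is at most $Cv$. Hence the characteristic function of $(X-\mathbb EX)/\sqrt V$ tends to $e^{-\theta^2/2}$ as $V\to\infty$, uniformly over such sums. Inversion and dominated convergence give $\sqrt{2\pi V}\Pr(X=\mathbb EX)\to1$. □

## 3. TENSORS OF NOISY COUNTS

All lower bounds rest on the fact that, up to a rank-one factor, $N$ decays like a Gaussian on both sides of any given level.

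**Lemma 3.1.** For every $j_0\in\{0,\dots,k\}$ there is $\beta>0$ such that, for all $j$,

$$f(j)\le Cf(j_0)\,\beta^{j-j_0}\exp\big(-c\ell(j-j_0)^2/k^2\big).\tag{1}$$

*Proof.* For $z>0$ put $a_b(z)=1-\pi_b+\pi_bz$. Let $\Pr_{z,j}$ be the distribution of the $Z_i$ for $|x|=j$, reweighted by $z^Y$. The $Z_i$ remain independent, with means $\hat\pi_b=\pi_bz/a_b(z)$ for $b=x_i$, and

$$f(j)=z^{-\ell}a_1(z)^ja_0(z)^{k-j}\Pr\nolimits_{z,j}(Y=\ell).$$

Choose $z$ with $\mathbb E_{z,j_0}Y=\ell$, and let $\beta=a_1(z)/a_0(z)$. The number $\ell/k\le1/2$ lies between $\hat\pi_0$ and $\hat\pi_1$, whose odds have a fixed ratio different from one. Therefore

$$\hat\pi_b\asymp\hat\pi_b(1-\hat\pi_b)\asymp|\hat\pi_1-\hat\pi_0|\asymp\ell/k.$$

Lemma 2.4 gives $\Pr_{z,j_0}(Y=\ell)\ge c\ell^{-1/2}$.

The difference $\Delta=\mathbb E_{z,j}Y-\ell$ satisfies $|\Delta|\asymp\ell|j-j_0|/k$. For $|\theta|\le1$, the same lemma gives

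$$\Pr\nolimits_{z,j}(Y=\ell)=\mathbb E_{z,j}\big[e^{\theta(Y-\ell)}\big]\Pr\nolimits_{ze^\theta,j}(Y=\ell)\le C\ell^{-1/2}e^{\theta\Delta+C\ell\theta^2}.$$

Take $\theta=-c\Delta/\ell$. □

The upper bounds rest on an identity that moves part of the noise from the inputs to the output. There it becomes a sum of independent pieces, which can be placed anywhere in a tree.

**Lemma 3.2.** Let $\gamma=1-\max\{\pi_0,\pi_1\}$ and $s=1-\gamma\ell/k$. Let $Z_i'$ be Bernoulli with mean $\pi_{x_i}/s$, and let $G_0,\dots,G_\ell$ be geometric with ratio $1-s$, all independent. Put $S=\sum_iZ_i'-\sum_jG_j$. Then

$$N(x)=s^{-1}\Pr(S=\ell).\tag{2}$$

Moreover, for each $x$ there is $z>1-s$ such that, after reweighting by $z^S$, we have $\mathbb ES=\ell$ and $\mathbb EZ_i'\le C\ell/k$, and the $G_j$ are geometric with ratio in $[c,1-c]$.

*Proof.* Keeping each success among the $Z_i'$ with probability $s$ produces the $Z_i$. Given $\sum_iZ_i'=\ell+w$, the probability of $Y=\ell$ is

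$$\binom{\ell+w}{w}s^\ell(1-s)^w=s^{-1}\Pr\Big(\sum_jG_j=w\Big).$$

This proves (2).

Reweighting preserves independence. It multiplies the odds of $Z_i'$, which initially lie in $[c,C]$, by $z$, and it changes the geometric ratio to $\tau=(1-s)/z$. The mean of $S$ increases continuously in $z$, starting from $-\infty$. At $z=K\ell/k$, for a large constant $K$, we have $\mathbb E\sum Z_i'\ge3\ell/2$ and $\mathbb E\sum G_j\le\ell/2$; here we use $\ell\le k/2$.

Hence $\mathbb ES=\ell$ for some $z\le K\ell/k$. For this $z$ we get $\mathbb EZ_i'\le C\ell/k$ and $\tau\ge\gamma/K$. Finally, $(\ell+1)\tau/(1-\tau)\le\mathbb E\sum Z_i'\le C\ell$ gives $\tau\le1-c$. □

## 4. APPROXIMATIONS ON TREES

We distribute the variables $G_j$ over the tree and retain only partial sums that are multiples of a prescribed integer. The principle that added noise hides a lattice is familiar from lattice smoothing [9]. Here it must hold with a small relative error for every $x$, including those for which $N(x)$ is exponentially small.

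Give each non-root node $u$ integers $w_u\ge0$ and $h_u\ge1$ and a number $R_u$. We require $\sum_uw_u\le\ell/2$. We also require that either $(w_u,h_u)=(0,1)$, or $h_u\ge2$ and $w_u\ge h_u^2$. In the second case $u$ is called *rounded*.

Assign $w_u$ of the variables $G_j$ to $u$, and assign the remaining ones to the root. Let $W_u$ be the sum of those assigned to $u$. Let $Y_u'$ be the sum of the $Z_i'$ below $u$, and let $S_u$ be $Y'_u$ minus all $W_{u'}$ in the subtree of $u$, including $W_u$. Define

$$T(x)=s^{-1}\Big(\prod_uh_u\Big)\Pr\big(S=\ell,\ \text{and } S_u\in h_u\mathbb Z,\ |S_u|\le R_u\text{ for all non-root }u\big).\tag{3}$$

This is a nonnegative factorization with hidden variables $S_u$. Its table is $h_u\Pr(Y_u'-W_u=S_u)$ at a leaf, $h_u\Pr(W_u=\sum S_{u'}-S_u)$ at an inner node, and $s^{-1}\Pr(W_u=\sum S_{u'}-\ell)$ at the root. The sums run over the children. The variable $S_u$ has at most $2R_u/h_u+1$ states.

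If $k_u$ inputs lie below $u$, put $\mu_u=\ell k_u/k$. Let $\bar w_u$ be the sum of $w_{u'}$ over the subtree of $u$.

**Lemma 4.1.** There are constants $c_0,K_0>0$ with the following property. If $R_u\ge\max\{1,K_0\mu_u,K_0\bar w_u\}$ for all non-root $u$, and

$$E:=\sum_{u\text{ rounded}}e^{-c_0w_u/h_u^2}+\sum_{u\text{ non-root}}\mu_u^2e^{-R_u}\le1,$$

then $|T(x)-N(x)|\le CE\,N(x)$ for all $x$.

*Proof.* Fix $x$ and reweight as in Lemma 3.2. The events in (2) and (3) both imply $S=\ell$, so the ratio of their probabilities does not change. We work with the reweighted distribution, for which $\Pr(S=\ell)\ge c\ell^{-1/2}$ by Lemma 2.4. It suffices to bound the absolute error by $CE\ell^{-1/2}$.

*Divisibility.* First omit the conditions $|S_u|\le R_u$. Let $\psi_u(\theta)=\mathbb Ee^{-\mathrm i\theta W_u}$ and

$$\delta_u=\sup_{|\theta|\le\pi/h_u}\sum_{a=1}^{h_u-1}|\psi_u(\theta+2\pi a/h_u)|.$$

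For rounded nodes, Lemma 2.4 gives $\delta_u\le Ce^{-c_0w_u/h_u^2}$ if $c_0$ is small. For other nodes $\delta_u=0$. Thus $\prod_u(1+\delta_u)\le1+CE$.

Let $\varphi_u(\theta)=\mathbb Ee^{\mathrm i\theta S_u}$. Let $\Phi_u(\theta)$ be the same expectation with the additional factor $\prod h_{u'}\mathbf 1[S_{u'}\in h_{u'}\mathbb Z]$, and let $\Pi_u=\prod(1+\delta_{u'})$. Both products run over the subtree of $u$. Expanding the indicator at $u$ in roots of unity gives

$$\Phi_u(\theta)=\sum_{a=0}^{h_u-1}\Big(\psi_u\prod_{u'\text{ child of }u}\Phi_{u'}\Big)(\theta+2\pi a/h_u).$$

At a leaf, the product is replaced by the characteristic function of $Y'_u$. With $H=\max_uh_u$, we claim that

$$|\Phi_u(\theta)-\varphi_u(\theta)|\le\Pi_u-1\qquad(|\theta|\le\pi/H).\tag{4}$$

Note that (4) implies $|\Phi_u(\theta)|\le\Phi_u(0)\le\Pi_u$ for all $\theta$. Assume (4) for the children of $u$, and let $\Pi'$ be the product of their $\Pi_{u'}$. The term $a=0$ differs from $\varphi_u$ by at most $\Pi'-1$. The other terms contribute at most $\delta_u\Pi'$. This proves (4) by induction.

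Now apply Fourier inversion at the root. It holds at least $\ell/2$ geometric variables, so its $\psi$ is bounded by $e^{-c\ell\theta^2}$. By (4), the range $|\theta|\le\pi/H$ contributes an error of at most $CE\ell^{-1/2}$. If $H>1$, the remaining range contributes at most $C\ell^{-1/2}e^{-c\ell/H^2}\le CE\ell^{-1/2}$.

*Truncation.* If $|S_u|>R_u$, then either $Y'_u>R_u$, or $W_{u'}>K_0w_{u'}$ for some rounded $u'$. Put $a=\lfloor R_u\rfloor+1\ge2$. For large $K_0$,

$$\Pr(Y_u'>R_u)\le(C\mu_u)^a/a!\le C\mu_u^2e^{-R_u},\qquad \Pr(W_{u'}>K_0w_{u'})\le e^{-w_{u'}}.$$

Reveal all $Z_i'$ first, and then the $W_u$ from the leaves upwards. The divisibility condition at $u$ prescribes the residue of $W_u$, so it has conditional probability at most $(1+\delta_u)/h_u$. The condition at the root has conditional probability at most $C\ell^{-1/2}$.

Consequently, after multiplication by $\prod h_u$, the event $Y_u'>R_u$ contributes at most $C\ell^{-1/2}\mu_u^2e^{-R_u}$. For the event $W_{u'}>K_0w_{u'}$, use its tail bound in place of the residue bound at $u'$. It contributes at most $C\ell^{-1/2}h_{u'}e^{-w_{u'}}\le C\ell^{-1/2}e^{-w_{u'}/2}$. These contributions sum to at most $CE\ell^{-1/2}$. □

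**Lemma 4.2.** The tensor $N$ has an $\varepsilon$-approximation with a nonnegative factorization of width at most

(a) $C\sqrt{\ell D\log(\ell D/\varepsilon)}$ on any tree of depth at most $D$ with at most three children per node;

(b) $C\sqrt{\ell\log(1/\varepsilon)}$ on the balanced tree.

In (a), the hidden variables of siblings take values in the same arithmetic progression, and the table above them depends on these variables only through their sum.

*Proof.* (a) Let $L=\lceil C\log(\ell D/\varepsilon)\rceil$. If $DL>\ell$, use the exact factorization. Otherwise, for a child $u$ of $v$, put

$$h_u=\Big\lfloor\sqrt{\mu_v/(6DL)}\Big\rfloor,\qquad w_u=Lh_u^2,\qquad R_u=K_0\mu_v+L,$$

and reset $(w_u,h_u)$ to $(0,1)$ if $h_u<2$. The numbers $\mu_v$ on each level sum to at most $\ell$. Hence $\sum w_u\le\ell/2$, and likewise $\bar w_u\le\mu_v$. At most $\ell$ nodes are rounded, so

$$E\le\ell e^{-c_0L}+D\ell^2e^{-L}\le\varepsilon/C.$$

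Finally, $R_u/h_u\le C\sqrt{\mu_vDL}+L\le C\sqrt{\ell DL}$.

(b) Let $L=\lceil C\log(1/\varepsilon)\rceil$. As before, we may assume $L\le\ell$. A node at depth $d\ge1$ has $\mu_u\le2\ell2^{-d}$. Put

$$h_u=\Big\lfloor2^{-d}\sqrt{\ell/(8L)}\Big\rfloor,\qquad w_u=Ldh_u^2,\qquad R_u=2K_0\ell2^{-d}+\sqrt{\ell L},$$

with the same resetting rule. From $w_u\le\ell d4^{-d}/8$ we get $\sum w_u\le\ell/4$ and $\bar w_u\le\ell2^{-d}/4$. Also $R_u/h_u\le C\sqrt{\ell L}$. Since $\sqrt{\ell L}\ge(\sqrt\ell+L)/2$,

$$E\le\sum_{d\ge1}2^de^{-c_0Ld}+2\ell^2e^{-\sqrt{\ell L}}\le\varepsilon/C.\qquad\square$$

Next we show that (b) is optimal in both $\ell$ and $\varepsilon$.

**Lemma 4.3.** Split the inputs into two sets, each of size at least $\lfloor k/10\rfloor$. Viewed as a matrix across this split, every $\varepsilon$-approximation of $N$ has rank at least $c\min\{\ell,\sqrt{\ell\log(1/\varepsilon)}\}$.

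*Proof.* For a parameter $L\le c_1\ell$, where $c_1$ is small, put $M=\lfloor\sqrt{\ell L}\rfloor$, $j_0=\lfloor k/10\rfloor$ and $g=\lfloor j_0/M\rfloor$. For $0\le a,b<M$, select a row with $ag$ ones and a column with $j_0-bg$ ones. By (1), rescaling rows and columns turns this submatrix into

$$X_{ab}=u_{a-b}(1+e_{ab}),\qquad |e_{ab}|\le\varepsilon,\quad u_0=1,\quad0<u_t\le Ce^{-ct^2/L}.$$

If $L$ is a small constant, then $\sum_{t\ne0}u_t\le1/4$ and $X$ is strictly diagonally dominant. This gives rank at least $c\sqrt\ell$.

Now let $L\ge1$. There are constants $C_1,C_2\ge1$ such that, with $B=\lceil C_2L\rceil$,

$$\sum_tu_te^{\pi|t|}\le e^{C_1L},\qquad\sum_{|t|>B}u_te^{\pi|t|}\le e^{-2C_1L}.$$

Choose $c_1$ so small that $2B\le M/12$. We show that $\varepsilon\le e^{-3C_1L}$ implies $\operatorname{rank}X\ge M/4$.

Let $F(\zeta)=\sum_{|t|\le B}u_te^{\mathrm it\zeta}$. On the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le\pi$ we have $\log|F|\le C_1L$. By subharmonicity, the mean of $\log|F|$ over the inscribed disc is at least $\log F(0)\ge0$. Therefore $|F|\ge e^{-C_1L}$ on at least half of the disc, which is more than a third of the square. By periodicity and averaging, the square contains a point $\zeta$ such that this inequality holds at $M/3$ or more of the points $\zeta+2\pi a/M$, $0\le a<M$.

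Multiply $X_{ab}$ by $e^{\mathrm i(a-b)\zeta}$, which preserves the rank. The result differs from the band matrix with diagonals $u_te^{\mathrm it\zeta}$, $|t|\le B$, by at most $2e^{-2C_1L}<e^{-C_1L}$ in operator norm. Changing $2B$ rows of the band matrix makes it a circulant with singular values $|F(\zeta+2\pi a/M)|$. Hence $\operatorname{rank}X\ge M/3-2B\ge M/4$.

To finish, take $L=\min\{c_1\ell,\log(1/\varepsilon)/(3C_1)\}$. If this is less than one, use the bound $c\sqrt\ell$. □

**Theorem 4.4 (Width of trees).** The least width of a factorization of an $\varepsilon$-approximation of $N$, over binary trees with one input per leaf, is

$$\Theta\Big(\min\big\{n,\sqrt{n\log(1/\varepsilon)}\big\}\Big).$$

The upper bound is attained by nonnegative tables on the balanced tree. The lower bound holds for complex tables on every such tree.

*Proof.* The upper bound follows from Lemma 4.2(b) and the exact factorization. Every such tree has an edge with between $k/3$ and $2k/3$ inputs below it. The number of states on this edge is at least the rank across it, so Lemma 4.3 applies. □

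The upper bound extends to every nonnegative function of the noisy count, including the noisy threshold tables of [17].

**Corollary 4.5.** For every $g:\{0,\dots,k\}\to[0,\infty)$, the tensor $x\mapsto\mathbb Eg(Y)$ has an $\varepsilon$-approximation with a nonnegative factorization of width $O(\sqrt{k\log(1/\varepsilon)})$ on the balanced tree.

*Proof.* Let $\lambda$ be a power of two, and consider the values $\ell\le k/2$ in $[\lambda,2\lambda)$. Use $\lambda$ instead of $\ell$ in the definitions of $s,\mu_u,h_u,w_u,R_u$. This changes only the constants in Lemmas 3.2, 4.1 and 4.2(b). Where the exact factorization is used, keep partial sums up to $2\lambda$.

Now only the root table depends on $\ell$. Adding these root tables with weights $g(\ell)$ gives width $O(\sqrt{\lambda\log(1/\varepsilon)})$ for the whole range. Values $\ell>k/2$ are treated symmetrically, and $\ell=0,k$ give tensors of rank one. Widths add when tensors on the same tree are added, and the sum over $\lambda$ is geometric. □

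**Remark 4.6.** The noise is essential. For $p=q=1$, a relative approximation must keep all zero entries. Its matrix across a balanced cut then contains a nonsingular antidiagonal submatrix of order $n+1$.

## 5. APPROXIMATIONS BY SUMS OF RANK-ONE TENSORS

A symmetric decomposition with $r$ terms is essentially an exponential sum in $|x|$. Turán's power sum method [15] limits how fast such a sum can decay. We prove an analogue without symmetry. As in the substitution method for tensor rank [4], we use one input to eliminate one term, but we also keep all coefficients bounded.

**Lemma 5.1.** Let $K$ be a sufficiently large multiple of 24, and let $T$ be a sum of $r\le K/24$ rank-one tensors on $\{0,1\}^K$. There is $y$ with $|y|=K/2$ such that

$$|T(y)|\le(2eK/r)^r\max\big\{|T(z)|:\ \big||z|-K/2\big|\ge K/24\big\}.$$

*Proof.* Write $T(x)=\sum_{u=1}^r\prod_ia_{ui}(x_i)$. Given $y$, call input $i$ *free* for term $u$ if $|a_{ui}(1-y_i)|\ge|a_{ui}(y_i)|$. For uniformly random $y$, Hoeffding's inequality shows that a given term has fewer than $K/3$ free inputs with probability at most $e^{-K/18}$. Since $re^{-K/18}<1/(K+1)\le\Pr(|y|=K/2)$, we can fix $y$ with $|y|=K/2$ for which every term has at least $K/3$ free inputs.

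Let $\mathrm{ev}_b$ denote evaluation of one input at $b$. Evaluation at $y$ is the tensor product of the functionals $\mathrm{ev}_{y_i}$. If $i$ is free for $u$, then $\alpha=a_{ui}(y_i)/a_{ui}(1-y_i)$ is defined and $|\alpha|\le1$. We can split

$$\mathrm{ev}_{y_i}=\alpha\,\mathrm{ev}_{1-y_i}+(\mathrm{ev}_{y_i}-\alpha\,\mathrm{ev}_{1-y_i}).$$

We say that the first summand *flips* input $i$. The second annihilates term $u$, and we say that it *eliminates* $u$.

Apply this splitting recursively. On each branch choose an unused input that is free for a term not yet eliminated, with $y_i=0$ whenever possible. Stop when all terms are eliminated, or when the numbers of upward and downward flips differ by $K/12$.

Once no choice with $y_i=0$ is available, none becomes available later. Thus all upward flips precede all downward flips, and a branch has at most $K/4$ flips. It uses at most $K/4+r<K/3$ inputs, so a choice always exists until the branch stops.

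Branches with $r$ eliminations contribute zero. The others form a prefix-free set of binary words of length at most $K$, each with fewer than $r$ eliminations. Their number is at most $\sum_{j<r}\binom Kj\le(eK/r)^r$. Each expands into at most $2^r$ evaluations, with coefficients of modulus at most one. Every evaluation point $z$ satisfies $\big||z|-K/2\big|\ge K/12-r\ge K/24$. □

**Theorem 5.2 (Rank of approximations).** The least complex rank of an $\varepsilon$-approximation of $N$ lies between $cn$ and $n+1$.

*Proof.* The border rank of $N$ is at most $n+1$ by [16, Corollary 5.6]. All entries are positive, so a sufficiently close tensor is an $\varepsilon$-approximation.

For the lower bound, take an approximation of rank $r$. Let $K=24\lfloor\ell/24\rfloor$ and $g=\lfloor k/K\rfloor$. Form $K$ disjoint blocks of $g$ inputs, make the inputs within each block equal, and set the other inputs to zero. Divide by $f(j_0)\beta^{|x|-j_0}$, where $j_0=gK/2$. These operations do not increase the rank.

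The resulting tensor on $\{0,1\}^K$ has modulus at least $1/2$ at weight $K/2$. By (1), its modulus is at most $Ce^{-cK}$ at weights that differ from $K/2$ by $K/24$ or more. By Lemma 5.1, either $r>K/24$ or $(2eK/r)^r\ge ce^{cK}$. Both imply $r\ge c\ell$. □

## 6. APPROXIMATIONS ON CHAINS

The proof has two steps. First we show that, in suitable bases, each state of a chain has a real position, and that the positions must follow the running count. Then we construct a running count that no small sets of positions can follow.

For a sequence $d=(d_0,\dots,d_{M-1})$, put

$$\operatorname{var}(d)=|d_0|+\sum_{i=1}^{M-1}|d_i-d_{i-1}|.$$

**Lemma 6.1.** Let each of $x_0,\dots,x_M$ range over a set of at most $B$ integers. Let $T(x)=A_0(x_0)\cdots A_M(x_M)$ be a nonzero chain of width at most $r$ with

$$|T(x)|\le\Lambda\exp\big(-(x_0+\dots+x_M)^2/(2V)\big).$$

For every $\theta>0$ there are nonempty sets $P_0,\dots,P_{M-1}$, each of at most $r$ real numbers, such that for all $x$, with $y_i=x_0+\dots+x_i$,

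$$|T(x)|\le\Lambda(r\sqrt B)^{M+1}\exp\Big(\theta^2V/2-\theta\min_{\rho\in P_0\times\dots\times P_{M-1}}\operatorname{var}(\rho-y)\Big).\tag{5}$$

*Proof.* Restrict the space after position $i$ to the span of the row vectors $v=A_0(x_0)\cdots A_i(x_i)$. The two Hermitian matrices

$$\Gamma_i^\pm=\sum_{x_0,\dots,x_i}e^{\pm2\theta y_i}v^*v$$

are then positive definite. They satisfy $\Gamma_i^\pm=\sum_ae^{\pm2\theta a}A_i(a)^*\Gamma_{i-1}^\pm A_i(a)$, with $\Gamma_{-1}^\pm=1$.

A change of basis diagonalizes both matrices simultaneously. After rescaling the basis vectors, we have $\Gamma_i^\pm=\operatorname{diag}_j(e^{\pm2\theta\rho_{i,j}})$ for real numbers $\rho_{i,j}$. Let $P_i$ be the set of these numbers. The initial state has position zero. In the new bases, the diagonal of the recursion reads

$$e^{\pm2\theta\rho_{i,j'}}=\sum_{a,j}e^{\pm2\theta(\rho_{i-1,j}+a)}|A_i(a)_{jj'}|^2.$$

Using both signs, we obtain

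$$|A_i(a)_{jj'}|\le\exp\big(-\theta|\rho_{i,j'}-\rho_{i-1,j}-a|\big).\tag{6}$$

The last space is one-dimensional. Before its rescaling,

$$\Gamma_M^\pm=\sum_xe^{\pm2\theta y_M}|T(x)|^2\le B^{M+1}\Lambda^2e^{\theta^2V}.$$

Hence $T$ equals the product of the new matrices times the scalar $(\Gamma^+_M\Gamma^-_M)^{1/4}\le B^{(M+1)/2}\Lambda e^{\theta^2V/2}$. Expand the product into at most $r^M$ sequences of states, and apply (6) to each. □

For $i\ge1$, let $b_i$ be twice the largest power of two dividing $i$. If $M=2^J$, then $\sum_{i=1}^{M-1}b_i=JM$.

**Lemma 6.2.** There is an absolute constant $c_2>0$ with the following property. Let $M=2^J$ with $J\ge1$, let $R$ be a multiple of $M$, and put $\tau=c_2/J^4$. Given sets $P_0,\dots,P_{M-1}$ of at most $R/8$ real numbers each, there are integers $y_0,\dots,y_{M-1}\in[0,R)$ with $|y_i-y_{i-1}|\le b_i$ for $1\le i<M$ such that

$$\operatorname{var}(\rho-y)>\tau M\qquad\text{for all }\rho\in P_0\times\dots\times P_{M-1}.$$

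*Proof.* Let $Q_i$ consist of the floors and ceilings of the elements of $P_i$, so that $|Q_i|\le R/4$. Call an integer sequence $d$ *slow* if $\operatorname{var}(d)\le\tau M$.

It suffices to find $y$ such that no slow $d$ satisfies $y_i+d_i\in Q_i$ for all $i$. Indeed, given $\rho$, put $d_i=\lfloor\rho_i-y_i+\omega\rfloor$ with a single uniform $\omega\in[0,1)$. Then $y_i+d_i\in Q_i$ and $\mathbb E\operatorname{var}(d)=\operatorname{var}(\rho-y)$.

For $0\le s\le J$ and integer $a$, define the density

$$F_s(i,a)=2^{-s}\,\big|Q_i\cap[a,a+2^s)\big|.$$

Extend it to real $a$ by linear interpolation. It is $2^{-s}$-Lipschitz in $a$. By averaging, some $a^*\in\{0,M,\dots,R-M\}$ satisfies $\sum_iF_J(i,a^*)\le M/4$. Put $y_i^J=a^*$ for all $i$. A slow $d$ has $|d_i|\le\tau M$, so

$$\sum_iF_J(i,y_i^J+d_i)\le(1/4+\tau)M.\tag{7}$$

We choose the binary digits of $y_i-a^*$ from the highest to the lowest. For $s=J-1,\dots,0$, divide the indices into $M_s=M/2^s$ consecutive blocks of length $2^s$. Choose a bit $U_I$ for each block $I$, and put $y_i^s=y_i^{s+1}+2^sU_I$ for $i\in I$. With $\eta=1/(10J)$, we claim that the bits can be chosen so that

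$$\sum_iF_s(i,y_i^s+d_i)\le\sum_iF_{s+1}(i,y_i^{s+1}+d_i)+3\eta M\quad\text{for all slow }d.\tag{8}$$

The density in an interval is the average of the densities in its halves. The difference of the two sums in (8) is therefore

$$\Delta(d)=\sum_I(2U_I-1)\sum_{i\in I}g_i(d_i),\qquad g_i(a)=\tfrac12\big(F_s(i,y_i^{s+1}+a+2^s)-F_s(i,y_i^{s+1}+a)\big).$$

Each $g_i$ is $2^{-s}$-Lipschitz and bounded by $1/2$.

We replace the slow sequences by a small family. First replace $d$ on each block by its first value there. This changes $\Delta$ by at most $\operatorname{var}(d)\le\tau M\le\eta M$ and does not increase the variation.

Next follow this block-constant sequence with a marker that starts at zero. At each block, move the marker towards the current value in steps of $\eta2^s$ until its distance is less than $\eta2^s$. Replacing the values by the marker positions changes $\Delta$ by at most $\eta M$. Each step reduces the distance by $\eta2^s$, so there are at most $\kappa M_s$ steps in total, where $\kappa=\tau/\eta=10c_2/J^3\le1/2$.

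A marker sequence is determined by $M_s$ integer increments whose absolute values sum to at most $\kappa M_s$. The number of such sequences is at most

$$\kappa^{-\kappa M_s}\Big(\sum_{j\in\mathbb Z}\kappa^{|j|}\Big)^{M_s}\le\exp\big(C\kappa^{2/3}M_s\big).$$

Choose the bits independently and uniformly. For a fixed marker sequence, $\Delta$ is a sum of $M_s$ independent centred terms bounded by $2^{s-1}$. The expected maximum of $\mathcal K$ such sums is at most $2^{s-1}\sqrt{2M_s\log\mathcal K}$, by the usual exponential moment bound. Here this is at most $C\kappa^{1/3}M$, which is at most $\eta M$ for small $c_2$. Some choice of bits therefore satisfies (8).

Put $y=y^0$. By (7) and (8), for every slow $d$, the number of indices with $y_i+d_i\in Q_i$ is at most $(1/4+\tau+3/10)M<M$. Finally, digit $s$ can change between $i-1$ and $i$ only if $2^s$ divides $i$. Thus $|y_i-y_{i-1}|\le b_i$. □

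**Theorem 6.3 (Width of chains).** Let $n\ge2$ and $2\le m\le k$. Split the inputs into $m$ ordered groups, each of size at least $\lfloor k/m\rfloor$. The least width $r$ of a complex chain on these groups that is a $1/2$-approximation of $N$ satisfies

$$\frac{c\sqrt{n\min\{m,n\}}}{\log^{10}n}\le r\le C\sqrt{n\min\{m,n\}\log n}.$$

In particular, a chain that reads one input at a time has width at least $cn/\log^{10}n$.

*Proof.* For the upper bound, use the exact factorization if $m\ge n$, and Lemma 4.2(a) with $D=m$ otherwise. For $m<8$ the lower bound follows from Lemma 4.3. Assume $m\ge8$.

Put $\lambda=\log\ell$. Let $M=2^J$ be the largest power of two not exceeding $\min\{m/4,\,c_3\ell/\lambda^{11}\}$, where $c_3$ is a small constant. Then $1\le J\le2\lambda$. Let $R$ be the least multiple of $M$ with $R\ge\max\{8r,JM\}$, so that

$$R\le8r+JM.\tag{9}$$

If $R>\ell/24$, then (9) gives $r\ge c\ell$ and we are done. Otherwise put $g=\lfloor k/(24R)\rfloor\ge k/(48R)$.

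Keep the numbers $b_i$ for $1\le i<M$, and set $b_0=b_M=R$. Then $\sum_{i=0}^Mb_i\le3R$. Merge consecutive groups into layers $0,\dots,M$ so that layer $i$ has at least $2gb_i$ inputs. This is possible, because it takes at most

$$M+1+6Rg/\lfloor k/m\rfloor\le M+1+m/2\le m$$

groups. Add any unused groups to the last layer.

For each integer $x_i\in[-b_i,b_i]$, fix an assignment to layer $i$ with $g(b_i+x_i)$ ones. Restrict the chain to these assignments. Divide it by $f(j_0)\beta^{g\sum x_i}$, where $j_0=g\sum b_i$; this factor can be absorbed into the matrices. By (1), the resulting chain $T$ satisfies the hypothesis of Lemma 6.1 with

$$\Lambda=C,\qquad V=CR^2/\ell,\qquad B=2R+1.$$

Moreover, $|T(x)|\ge1/2$ whenever $\sum x_i=0$.

Apply Lemma 6.1 with $\theta=\tau M/V$, where $\tau=c_2/J^4$. For the resulting sets $P_i$, take $y$ from Lemma 6.2. Put $y_{-1}=y_M=0$ and $x_i=y_i-y_{i-1}$. Then $|x_i|\le b_i$ and $\sum x_i=0$, so (5) gives

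$$\tfrac12\le C(r\sqrt B)^{M+1}\exp\big(-\tau^2M^2/(2V)\big).$$

Since $r,B\le\ell$, taking logarithms yields $\tau^2M^2\ell/R^2\le CM\lambda$. That is,

$$R\ge c\sqrt{\ell M}/\lambda^{9/2}.$$

For small $c_3$, the number $JM$ is at most half of the right-hand side. By (9), $r\ge c\sqrt{\ell M}/\lambda^{9/2}$. The theorem follows from $M\ge c\min\{m,\ell\}/\lambda^{11}$. □

## 7. AN APPLICATION IN PROBABILISTIC INFERENCE

Consider a Bayesian network on binary *ordinary* variables with explicitly given rational tables. Extend it by observed noisy counts whose inputs are ordinary variables. Let $p,q$ be fixed rationals, and let $n\ge1$ bound $\min\{\ell,k-\ell\}$ for every count.

As in [16], we use the *BROD graph*. It is the moral graph of the ordinary part, with one additional node for each count, adjacent to the inputs of that count. Let $\sigma$ denote the size of the instance, including its tree decomposition if one is given.

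### 7.1. Inference with guaranteed precision

**Theorem 7.1 (Cost of inference).** Suppose we are given a rooted binary tree decomposition of the BROD graph of depth at most $D$, where $D\ge1$. Suppose each bag contains at most $w$ ordinary variables and at most $t$ counts. Then the probability of evidence and all posterior marginals can be computed deterministically, with relative error $\varepsilon$, in time

$$2^w\big(CnD\log(\sigma/\varepsilon)\big)^{t/2}\operatorname{poly}\big(\sigma,\log(1/\varepsilon)\big).$$

*Proof.* Assign each ordinary table to a bag containing its variables. Assign each pair consisting of a count and one of its inputs to a bag containing both.

The bags containing a given count form a subtree. Attach to each of them a leaf holding the inputs assigned there. Apply Lemma 4.2(a) to this tree, with error $\varepsilon/(8\sigma)$. The width is $r=O(\sqrt{nD\log(\sigma/\varepsilon)})$. By Lemma 2.2, doing this for all counts changes joint probabilities by a factor in $[1-\varepsilon/4,1+\varepsilon/4]$. Hence posteriors change by a relative error of at most $\varepsilon$.

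We evaluate the new network exactly, from the leaves to the root. A message is indexed by the ordinary variables of a separator and by one hidden variable for each count in it. At a bag, fix the values of its ordinary variables. For each count, the incoming hidden variables lie in a common arithmetic progression and matter only through their sum. Combining the messages and the leaf tables is therefore a convolution of arrays with at most $t$ axes, each of length $O(r)$.

Next apply each count's table at this bag along its own axis, multiply by the assigned ordinary tables, and sum out the ordinary variables that leave the decomposition. This takes $2^w(Cr)^t$ operations, up to polynomial factors. All tables are rational, and after clearing denominators all numbers have polynomial length. The convolutions can thus be computed exactly, within the same bound, by fast integer multiplication. Posterior marginals are obtained by repeating the computation with one variable fixed. □

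**Corollary 7.2.** Suppose the ordinary part has bounded treewidth and there are $t$ counts, with arbitrary sets of inputs. Then inference with relative error $\varepsilon$ takes time

$$\big(Cn\log\sigma\log(\sigma/\varepsilon)\big)^{t/2}\operatorname{poly}\big(\sigma,\log(1/\varepsilon)\big).$$

*Proof.* A graph of bounded treewidth has a binary tree decomposition of bounded width and logarithmic depth, computable in polynomial time [2]. Add all counts to every bag. □

With exact factorizations, the same algorithm takes time $(Cn)^t\operatorname{poly}(\sigma)$.

### 7.2. Optimality of the exponent

We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Under the Strong Exponential Time Hypothesis (SETH), for every $\delta>0$ there is $\delta'>0$ such that Subset Sum with $\nu$ items and target $A$ cannot be solved in time $O(A^{1-\delta}2^{\delta'\nu})$.

Part (b) of the next theorem is included for comparison. Bounds of that kind are known for noise-free counts [8].

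**Theorem 7.3 (Lower bound of the cost).** Assume SETH, and let $p=q=0.9$. For every $0<\delta<1/2$ and $a\ge1$, the following holds for all sufficiently large fixed $t$. On networks with $t$ counts whose ordinary part is a forest, no deterministic algorithm

(a) approximates the probability of evidence within a factor of 2 in time $O(n^{(1/2-\delta)t}\sigma^a)$, or

(b) computes it exactly in time $O(n^{(1-\delta)t}\sigma^a)$.

*Proof.* Take a Subset Sum instance, and discard items larger than $A$. Write the numbers in base $b=\lfloor A^{1/t}\rfloor+1$. Enumerating the carries reduces the instance to at most $(\nu+1)^t$ systems

$$\sum_{i=1}^\nu\alpha_{ij}\xi_i=e_j\quad(j=1,\dots,t),\qquad\xi\in\{0,1\}^\nu,$$

with $0\le\alpha_{ij}<b$ and $0\le e_j\le\nu b$.

For each system, let the $\xi_i$ be independent uniform roots of a network. Let $G$ be a positive integer, and give count $j$ its own $k=2\nu bG$ inputs. For each $i$, exactly $G\alpha_{ij}$ of these inputs are copies of $\xi_i$. Another $G(\nu b-e_j)$ inputs are constantly one, and the rest are zero. The ordinary part is a forest, and the number of ones among the inputs of count $j$ is

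$$k/2+G\Big(\sum_i\alpha_{ij}\xi_i-e_j\Big).$$

Every count is observed to equal $n=k/2$.

(a) If the system has a solution, the probability of evidence is at least $2^{-\nu}f(k/2)^t$. For $j_0=k/2$, the proof of Lemma 3.1 gives $z=\beta=1$. So if there is no solution, the probability is at most $C^tf(k/2)^te^{-cG/(\nu b)}$. Taking $G$ to be a large multiple of $\nu^2b$, depending on $t$, separates the two cases by a factor greater than 4.

Then $n=O(\nu^3b^2)$, and $\sigma$ is bounded by a polynomial in $n$ whose degree does not depend on $t$. The supposed algorithm would solve Subset Sum in time $A^{1-2\delta+O(a/t)}\operatorname{poly}(\nu)$. For large $t$ this contradicts [1].

(b) Take $G=1$, so that $n=\nu b$. Let each input differ from its intended value independently with probability $\eta$. The probability of evidence is a polynomial in $\eta$ of degree at most $tk$, and $tk+1$ exact evaluations determine it.

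Together with the noise of the count, the probability of a flip is $0.1+0.8\eta$. The value of the polynomial at $\eta=-1/8$ is therefore $2^{-\nu}$ times the number of solutions. This would solve Subset Sum in time $A^{1-\delta+O(a/t)}\operatorname{poly}(\nu)$, again a contradiction. □

## 8. CONCLUSIONS

For fixed noise and a fixed guaranteed precision, the cost of a noisy ℓ-out-of-k table depends on how its hidden variables are arranged. A single variable needs $\Theta(n)$ states, a chain needs almost as many, and a balanced tree needs $\Theta(\sqrt n)$. For networks of bounded treewidth extended by noisy counts, trees halve the exponent of $n$ in the cost of inference. Under SETH, no algorithm for the probability of evidence achieves a smaller fraction in general.

Two questions remain open. We do not know whether the logarithmic factor in the lower bound for chains can be removed. Also, Theorem 6.3 shows that the factor $\sqrt D$ in Lemma 4.2(a) is necessary up to logarithms for $D\le n$, but it concerns the replacement of a single table. It does not exclude an algorithm that uses the rest of the network to obtain the exponent $t/2$ on tree decompositions of arbitrary depth.

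## REFERENCES

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay: SETH-based lower bounds for Subset Sum and Bicriteria Path. ACM Trans. Algorithms *18* (2022), 1, Article 6.

[2] H. L. Bodlaender and T. Hagerup: Parallel algorithms with optimal speedup for bounded treewidth. SIAM J. Comput. *27* (1998), 1725–1746.

[3] S. Budzinskiy: Entrywise tensor-train approximation of large tensors via random embeddings. arXiv:2403.11768, 2024.

[4] P. Bürgisser, M. Clausen, and M. A. Shokrollahi: Algebraic Complexity Theory. Springer, Berlin 1997.

[5] H. Chan and A. Darwiche: A distance measure for bounding probabilistic belief change. Internat. J. Approx. Reason. *38* (2005), 149–174.

[6] D. Heckerman: Causal independence for knowledge acquisition and inference. In: Proc. 9th Conference on Uncertainty in AI, 1993, pp. 122–127.

[7] P. Kreitzberg and O. Serang: On solving probabilistic linear Diophantine equations. J. Mach. Learn. Res. *22* (2021), 1–24.

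[8] D. Marx, G. S. Sankar, and P. Schepper: Degrees and gaps: Tight complexity results of general factor problems parameterized by treewidth and cutwidth. In: Proc. ICALP 2021.

[9] D. Micciancio and O. Regev: Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput. *37* (2007), 267–302.

[10] N. Nisan: Lower bounds for non-commutative computation. In: Proc. 23rd ACM Symposium on Theory of Computing, 1991, pp. 410–418.

[11] K. G. Olesen et al.: A MUNIN network for the median nerve – a case study on loops. Appl. Artif. Intell. *3* (1989), 385–403.

[12] I. V. Oseledets: Tensor-train decomposition. SIAM J. Sci. Comput. *33* (2011), 2295–2317.

[13] P. Savický and J. Vomlel: Exploiting tensor rank-one decomposition in probabilistic inference. Kybernetika *43* (2007), 5, 747–764.

[14] D. Tarlow, K. Swersky, R. S. Zemel, R. P. Adams, and B. J. Frey: Fast exact inference for recursive cardinality models. In: Proc. 28th Conference on Uncertainty in AI, 2012.

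[15] P. Turán: On a New Method of Analysis and Its Applications. Wiley, New York 1984.

[16] J. Vomlel: Rank of tensors of ℓ-out-of-k functions: An application in probabilistic inference. Kybernetika *47* (2011), 3, 317–336.

[17] J. Vomlel and P. Tichavský: Probabilistic inference with noisy-threshold models based on a CP tensor decomposition. Internat. J. Approx. Reason. *55* (2014), 4, 1072–1092.

[18] J. Vomlel and P. Tichavský: An approximate tensor-based inference method applied to the game of Minesweeper. In: Proc. 7th European Workshop on Probabilistic Graphical Models, 2014.

[19] Y. Wang: Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

[20] Y. Wexler and C. Meek: MAS: A multiplicative approximation scheme for probabilistic inference. In: Advances in Neural Information Processing Systems *21*, 2008.
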